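# On Branch-and-Cut with the Augmented Lagrangian Dual for Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a pure integer program over a finite set, one augmented Lagrangian dual with a finite penalty parameter closes the duality gap. We ask how many such duals are needed to close the gap exactly for a mixed binary program, when one may also branch arbitrarily on the binary variables and derive, dualize and reuse cuts. For penalties with zero slope at the origin, such as the quadratic penalty, we construct programs of polynomial size with $n$ binary variables that need $2^n$ duals, whatever the penalty parameters. This is the cost of complete enumeration. A second family has $0,\pm1$ data and $O(n)$ nonzeros, and needs $2^{\Omega(n)}$ duals. As a corollary, the same bounds hold, up to a factor of two, for exact proofs of optimality by ordinary branch-and-cut with general split disjunctions and split cuts.

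## 1 Introduction

Lagrangian duals are a standard source of bounds in *Integer Programming* (IP) [17]. They usually leave a duality gap, and one way to reduce it is to add a penalty on the residual of the relaxed constraints. The resulting *augmented* Lagrangian dual comes from nonlinear programming [27], where the penalty is most often the squared Euclidean norm.

Boland and Eberhard [3] studied this dual for IP, with penalties $\sigma\psi(\|\cdot\|)$ in which $\psi$ is convex and increasing. By their Corollary 1, if the constraints that are not relaxed define a finite set, then a finite $\sigma$ closes the gap for every such $\psi$. They suggest extending that corollary to other sets. For rational mixed integer linear programs, Feizollahi, Ahmed and Sun [16] showed that the gap tends to zero as $\sigma$ grows. They also showed that a finite $\sigma$ suffices when the penalty is a norm, but need not suffice when it is quadratic. The result for norms has since been extended to several classes of nonlinear problems [2, 19, 23].

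This work leaves open how serious the failure of a smooth penalty is. An algorithm does not stop at the root. It branches and adds cuts, and one might hope that a few such operations restore the finite result of [3]. The known lower bounds for branch-and-cut do not exclude this. They treat weaker relaxations, and most of them concern pure integer programs, on which the augmented dual is already exact.

In this paper we determine how far the finite result extends. We allow a method to branch on arbitrary subsets of the binary vectors, and to choose a new penalty and parameter each time it evaluates a dual. It may also use duals to certify cuts, which are dualized in later evaluations. Our main result is a family of programs of polynomial size, with $n$ binary variables, on which every such method needs $2^n$ duals to close the gap if its penalties have zero slope at the origin. Enumeration needs no more than this. Hence the worst case number of duals for rational mixed binary programs is one if $\psi'(0)>0$, and exactly $2^n$ if $\psi'(0)=0$.

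A second family, built from the assignment problem, gives a bound exponential in the number of nonzeros of the formulation. It also exhibits a sharp threshold for the $l^1$ penalty. One dual suffices when $\sigma\ge1/2$. When $\sigma<1/2$, the exponential bound persists even if this penalty is applied to the original rows in every node bound.

As a corollary, we obtain lower bounds for ordinary branch-and-cut with split cuts. To our knowledge, they are the first for this method on mixed binary programs that are exponential in the size of the formulation, rather than in a fractional power of it.

Three restrictions should be kept in mind:

1. Branching is on integer variables, and no new variables depending on the continuous ones are introduced.
2. The relaxed rows, and cuts that involve their continuous variables, are dualized. Keeping $h$ of them in each subproblem weakens our bounds by a factor $2^h$.
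3. The bounds for methods with cuts concern exact closure of the gap. This cannot be avoided when $\sigma$ is unrestricted, since a large $\sigma$ meets any positive tolerance at the root. For branching without cuts we also bound the gap that remains.

## 2 Augmented Lagrangian Duals in Branch-and-Cut

We consider feasible mixed binary programs of the form

$$z^{IP}=\max\{cy \mid a_jy\le b_j(x)\ \ (j=1,\dots,m),\ \ x\in X,\ \ y\in Y\},\tag{1}$$

where $X\subseteq\{0,1\}^n$ and $Y=[-1,1]^k$. Each $b_j$ is affine in $x$ and, possibly, in auxiliary continuous variables whose values are forced by $x$ through linear constraints. We therefore regard $b_j$ as a function of $x$. The $m$ displayed inequalities, called the *rows*, are the constraints to be relaxed. All other constraints stay in every subproblem.

A *local inequality* is a triple $(S,\alpha,\beta)$ with $S\subseteq X$, $\alpha\in\mathbf R^k$ and $\beta:S\to\mathbf R$. It stands for the assertion that $\alpha y\le\beta(x)$ whenever $x\in S$. Neither the set $S$ nor the function $\beta$ need have a short description.

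Suppose we wish to certify $(S,\alpha,\beta)$ from finitely many *premises* $(S_i,\alpha_i,\beta_i)$, $i\in I$, with $S\subseteq S_i$. Add a slack $s_i\ge0$ to each premise, and let $u_i=\beta_i(x)-\alpha_iy-s_i$ be the residual. For a penalty $\rho:\mathbf R^I\to[0,+\infty]$ with $\rho(0)=0$, the augmented Lagrangian dual is

$$z^{LD+}:=\inf_{\lambda\in\mathbf R^I}\ \sup\{\alpha y-\beta(x)+\lambda u-\rho(u)\mid x\in S,\ y\in Y,\ u_i\le\beta_i(x)-\alpha_iy\ \ (i\in I)\}.\tag{2}$$

The penalty parameter is absorbed into $\rho$. The dual of [3] is the case in which $S=X$, $\alpha=c$, $\beta=0$, the premises are the rows, and $\rho=\sigma\psi(\|\cdot\|)$.

**Definition 1** A *derivation* for (1) is a finite list of local inequalities. It starts with the rows $(X,a_j,b_j)$ and the objective cutoff $(X,-c,-z^{IP})$, and it ends with $(X,c,z^{IP})$. Each entry $(S,\alpha,\beta)$ after the initial ones is obtained in one of two ways.

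- *Dual step.* For some premises earlier in the list, and some penalty, $z^{LD+}\le0$.
- *Free step.* For each $x\in S$ there are a number $t\ge0$ and an earlier entry $(S',\alpha',\beta')$ such that $x\in S'$, $\alpha=t\alpha'$ and $\beta(x)\ge t\beta'(x)$. Both may depend on $x$.

The *cost* of the derivation is its number of dual steps.

Taking $u=0$ in (2) shows, by induction, that each entry holds at every feasible $(x,y)$ with $x\in S$ and $cy\ge z^{IP}$. A derivation therefore proves that an incumbent of value $z^{IP}$ is optimal.

Pruning a node is one dual step, with the branching decisions kept in the subproblem through $S$. A cut from a two-term disjunction is two dual steps and a free step. Cuts may be reused any number of times. The case $t=0$ makes every inequality in $x$ alone that holds on $S$ available at no cost.

**Proposition 1** *Every program (1) has a derivation of cost at most $|X|\le2^n$, whatever penalties are used.*

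**Proof.** Fix $x\in X$ and take the rows as premises. For $\lambda\ge0$ we have $\lambda u-\rho(u)\le\sum_j\lambda_j(b_j(x)-a_jy)$. By linear programming duality, $(\{x\},c,z^{IP})$ is therefore obtained in one dual step. A free step combines these entries. ■

Our lower bounds use one assumption on the penalties and one on the program. Fix an integer $h\ge0$.

**Assumption 1:** In each dual step there is a set $H\subseteq I$, with $|H|\le h$, such that $\rho(tu)/t\to0$ as $t\downarrow0$ for every $u$ that vanishes on $H$.

If $\psi(0)=\psi'(0)=0$, then $\sigma\psi(\|\cdot\|)$ satisfies this with $h=0$, for every $\sigma$, every norm and every scaling of the premises. The premises in $H$ may be treated in any way. In particular, they may be kept in the subproblem, by setting $\rho(u)=+\infty$ unless $u$ vanishes on $H$.

**Assumption 2:** $z^{IP}=0$, and $b_j(x)\ge0$ for all $j$ and all $x\in X$.

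Under Assumption 2 the point $(x,0)$ is optimal for every $x\in X$. Hence every entry $(S,\alpha,\beta)$ of a derivation has $\beta\ge0$ on $S$. We call the entry *tight at $x$* if $x\in S$ and $\beta(x)=0$.

The first lemma says that the slope of the penalty at the origin limits how much the multipliers of a dual step can vary with $x$.

**Lemma 1** *Let Assumption 2 hold, and consider a dual step with conclusion $(S,\alpha,\beta)$. Suppose that $H\subseteq I$ and the numbers $\kappa_i\ge0$, $i\in I\setminus H$, satisfy*

$$\limsup_{t\downarrow0}\frac{\rho(tu)}{t}\le\sum_{i\notin H}\kappa_i|u_i|\quad\text{for every } u \text{ vanishing on } H.\tag{3}$$

*Let $S_0$ be the set of points at which the conclusion is tight. Then there are vectors $\mu(x)\in\mathbf R^I_+$, $x\in S_0$, such that*

1. *$\alpha=\sum_{i\in I}\mu_i(x)\alpha_i$;*
2. *$\mu_i(x)>0$ only if premise $i$ is tight at $x$;*
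3. *$|\mu_i(x)-\mu_i(x')|\le2\kappa_i$ for all $x,x'\in S_0$ and $i\notin H$.*

**Proof.** See the Appendix. ■

The second lemma assigns each binary vector to a dual step. In it, $G(x)$ should be thought of as a set of simple left-hand sides. It need not be convex.

**Lemma 2** *Let Assumption 2 hold. For each $x\in X$, let $G(x)\subseteq\mathbf R^k$ be closed under multiplication by nonnegative scalars. Suppose that $G(x)$ contains $-c$ and every $a_j$ with $b_j(x)=0$, and does not contain $c$. Then in any derivation, each $x\in X$ can be assigned to a dual step such that*

1. *the conclusion $(S,\alpha,\beta)$ is tight at $x$, and $\alpha\notin G(x)$;*
2. *every premise $i$ that is tight at $x$ has $\alpha_i\in G(x)$.*

**Proof.** Take the first entry $(S,\alpha,\beta)$ that is tight at $x$ and has $\alpha\notin G(x)$. One exists, because the last entry has both properties. By hypothesis it is not an initial entry.

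Suppose it came from a free step, so that $\alpha=t\alpha'$ and $0=\beta(x)\ge t\beta'(x)\ge0$. If $t=0$, then $\alpha=0\in G(x)$. If $t>0$, then the earlier entry is tight at $x$, so $\alpha'\in G(x)$ and again $\alpha\in G(x)$. Both cases are impossible. The entry therefore comes from a dual step, and the second property holds because we chose the first such entry. ■

We now construct the first family. Let $n\ge2$, $k=2n$ and $X=\{0,1\}^n$, and choose a prime $q$ with $2n<q<4n$. For $j\in\{1,\dots,k\}$ and $v\in\{0,\dots,q-1\}$ put

$$f_x(j):=\Big(\sum_{l=1}^n x_l\,j^{\,l-1}\Big)\bmod q,\qquad w_{jv}(x):=\begin{cases}1&\text{if } f_x(j)=v,\\0&\text{otherwise.}\end{cases}$$

Regard $y$ as the coefficient vector of the real polynomial $P_y(\xi)=\sum_{l=1}^k y_l\xi^{l-1}$. The program is

$$\max\{y_k\mid(-1)^jP_y(qj+v)\le1-w_{jv}(x)\ \text{ for all } j,v,\ \ x\in\{0,1\}^n,\ \ y\in Y\}.\tag{4}$$

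**Theorem 1** *For every $n\ge2$, program (4) can be written as a mixed binary linear program with $n$ binary variables, $O(n^3)$ continuous variables and constraints, and integer coefficients of $O(n\log n)$ bits. Every derivation for it that satisfies Assumption 1 has cost at least $2^{n-h}$. In particular, the least cost is exactly $2^n$ when $h=0$. With the penalty $\rho=\|\cdot\|_1$ there is a derivation of cost one.*

**Proof.** We first describe $w$ by linear constraints. Introduce continuous variables $w^l_{jv}$ for $0\le l\le n$ and $g^l_{jv}$ for $1\le l\le n$. Fix $w^0_{j0}=1$ and $w^0_{jv}=0$ for $v\ne0$. Reading second subscripts modulo $q$, require

$$0\le g^l_{jv}\le w^{l-1}_{jv},\qquad\sum_vg^l_{jv}=x_l,\qquad w^l_{jv}=w^{l-1}_{jv}-g^l_{jv}+g^l_{j,\,v-j^{l-1}}.$$

If $w^{l-1}_j$ is a coordinate vector and $x_l$ is binary, these constraints force $g^l_j=x_lw^{l-1}_j$. Then $w^l_j$ is that coordinate vector shifted cyclically by $x_lj^{l-1}$ places. By induction, $w^n_{jv}=w_{jv}(x)$. This gives the stated size.

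Write $a_{jv}y=(-1)^jP_y(qj+v)$ and $cy=y_k$. The rows with zero right-hand side at $x$ are those indexed by

$$T(x):=\{(j,f_x(j))\mid1\le j\le k\}.$$

We need three facts.

(a) *If $x\ne x'$, then $|T(x)\cap T(x')|\le n-1$.* Indeed, $f_x-f_{x'}$ is given by a nonzero polynomial of degree at most $n-1$ over the integers modulo $q$, and $1,\dots,k$ are distinct modulo $q$.

(b) *Any $k-1$ or fewer of the vectors $a_{jv}$, together with $c$, are linearly independent.* It suffices to treat $k-1$ of them. The numbers $qj+v$ are distinct, and a polynomial of degree at most $k-2$ with $k-1$ distinct roots is zero.

(c) *For every $x$ we have $c=\sum_{(j,v)\in T(x)}\nu_ja_{jv}$, with $0<\nu_j\le1$.* To see this, put $\xi_j=qj+f_x(j)$. These integers increase with $j$, and Lagrange interpolation gives

$$y_k=\sum_{j=1}^k\frac{P_y(\xi_j)}{\prod_{l\ne j}(\xi_j-\xi_l)}.$$

The $j$th denominator is a nonzero integer of sign $(-1)^{k-j}=(-1)^j$.

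By (c), every feasible point has $cy\le0$. Since $y=0$ is feasible for every $x$, Assumption 2 holds. Fact (c) also shows that, with the rows as premises, every point of the subproblem in (2) satisfies

$$cy\le-\sum_{(j,v)\in T(x)}\nu_ju_{jv}\le\|u\|_1.$$

Thus $\lambda=0$ and $\rho=\|\cdot\|_1$ give a derivation of cost one.

For the lower bound, let $G(x)$ consist of all nonnegative combinations of $-c$ and at most $n-1$ of the vectors $a_{jv}$ with $(j,v)\in T(x)$. By (b), $c\notin G(x)$, so Lemma 2 applies.

Fix a dual step, and apply Lemma 1 to it with all $\kappa_i=0$. For each $x$ assigned to this step, put $J(x):=\{i\mid\mu_i(x)>0\}$. By part 3 of Lemma 1, $J(x)\setminus H$ does not depend on $x$. Hence $J(x)$ takes at most $2^h$ values.

Suppose that $x\ne x'$ are both assigned to the step, and that $J(x)=J(x')=J$. Each premise $i\in J$ is tight at both points, so $\alpha_i\in G(x)\cap G(x')$. The two resulting representations of $\alpha_i$ together involve $c$ and at most $2n-2$ rows. By (b) they coincide. So $\alpha_i$ is a nonnegative combination of $-c$ and rows indexed by $T(x)\cap T(x')$.

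The same is then true of $\alpha=\sum_{i\in J}\mu_i(x)\alpha_i$. By (a) this puts $\alpha$ in $G(x)$, contrary to Lemma 2. Thus at most $2^h$ of the $2^n$ binary vectors are assigned to any one step, and the cost is at least $2^{n-h}$. For $h=0$, Proposition 1 gives equality. ■

The second family has small coefficients, linear size and no auxiliary variables. Its analysis uses the following published results.

**Proposition 2**

1. ([24]) *For infinitely many $r$ there is a simple $64$-regular bipartite graph, with $r$ vertices on each side, whose biadjacency matrix has second largest singular value at most $2\sqrt{63}<16$.*
2. ([14, 15]) *A doubly stochastic $r\times r$ matrix has permanent at least $r!/r^r$.*
3. ([4]) *An $r\times r$ matrix with entries in $\{0,1\}$ and positive row sums $d_1,\dots,d_r$ has permanent at most $\prod_v(d_v!)^{1/d_v}$.*

Let $\Gamma=(V,E)$ be a graph as in part 1, so that $r\ge64$. Let $X\subseteq\{0,1\}^E$ be its set of perfect matchings, described by the degree equations. We identify a matching with its incidence vector. The program is

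$$\max\Big\{\sum_{v\in V}y_v\ \Big|\ y_v+y_{v'}\le1-x_e\ \text{ for all } e=vv'\in E,\ \ x\in X,\ \ y\in[-1,1]^V\Big\}.\tag{5}$$

It has $n=64r$ binary variables and $O(n)$ nonzero coefficients, all equal to $\pm1$. Here $c$ is the all-ones vector, and $a_e$ is the incidence vector of the two ends of $e$. Since $c=\sum_{e\in x}a_e$ for every $x\in X$, Assumption 2 holds.

We say that a matching *respects* $U\subseteq V$ if none of its edges has exactly one end in $U$.

**Lemma 3** *We have $|X|\ge23.5^r$. If $2r/3<|U|\le4r/3$, then at most $2^{-r/10}|X|$ perfect matchings respect $U$.*

**Proof.** See the Appendix. ■

**Theorem 2** *Consider program (5), and fix $0\le\sigma<1/2$. Suppose that the penalties of a derivation satisfy Assumption 1, except that a step with $\alpha=c$ may add to such a penalty the term $\sigma\sum_e|u_e|$, summed over the original rows among its premises. Then the derivation has cost at least*

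$$2^{r/10-h}=2^{n/640-h}.$$

*For $\sigma\ge1/2$, the penalty $\sigma\|\cdot\|_1$ gives a derivation of cost one.*

**Proof.** With the rows as premises, every point of the subproblem in (2) satisfies

$$cy=\sum_{e\in x}a_ey\le-\sum_{e\in E}x_eu_e.\tag{6}$$

Taking $\lambda_e=1/2$ for all $e$ gives $cy+\lambda u\le\sum_e(\tfrac12-x_e)u_e\le\tfrac12\|u\|_1$. This proves the last claim.

For the lower bound, let $G(x)$ consist of all nonnegative combinations of $-c$ and at most $r/3$ of the vectors $a_e$ with $e\in x$. For $\gamma\in\mathbf R^V$, let $U(\gamma)$ be the set of vertices at which $\gamma$ exceeds its smallest coordinate. This definition does not involve $x$.

If $\gamma\in G(x)$, then $U(\gamma)$ is the set of ends of the edges that have positive coefficients in the combination. Hence

$$|U(\gamma)|\le2r/3,\qquad x\text{ respects }U(\gamma),\qquad\gamma_v\le0\ \text{ for } v\notin U(\gamma).\tag{7}$$

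In particular $c\notin G(x)$, so Lemma 2 applies.

Fix a dual step. If it uses the additional term, let $R$ be the set of original rows in $I\setminus H$. Otherwise let $R=\emptyset$. Apply Lemma 1 with $\kappa_i=\sigma$ for $i\in R$, and $\kappa_i=0$ for all other $i\notin H$.

For $x$ assigned to the step, put $J(x):=\{i\notin R\mid\mu_i(x)>0\}$. As before, $J(x)$ takes at most $2^h$ values. Fix one of them, $J$, and let $Z$ be the set of $x$ assigned to the step with $J(x)=J$. We claim that all members of $Z$ respect a common set $U$ with $2r/3<|U|\le4r/3$.

For $i\in J$ and $x\in Z$ we have $\alpha_i\in G(x)$. Let $U^*:=\bigcup_{i\in J}U(\alpha_i)$. If $|U^*|>2r/3$, form this union one set at a time, and stop when its size first exceeds $2r/3$. By (7), the resulting set has the required properties.

Suppose instead that $|U^*|\le2r/3$, and let $x\in Z$. The vector $\gamma:=\sum_{i\in J}\mu_i(x)\alpha_i$ is a nonnegative combination of $-c$ and the vectors $a_e$ for the edges of $x$ inside $U^*$. So $\gamma\in G(x)$, and $\gamma\le0$ outside $U^*$. Since $\alpha\notin G(x)$, the set $R$ must be nonempty. Therefore

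$$c=\alpha=\gamma+\sum_{e\in R}\mu_e(x)a_e.$$

Read this equation at a vertex $v\notin U^*$. The only edge at $v$ whose row is tight at $x$ is the edge $e$ of $x$ that covers $v$. It follows that $e\in R$ and $\mu_e(x)\ge1$. For any $x'\in Z$, part 3 of Lemma 1 gives

$$\mu_e(x')\ge1-2\sigma>0,$$

and so $e\in x'$ by part 2. Thus all members of $Z$ have the same edges outside $U^*$. Add the ends of these edges to $U^*$, one edge at a time, until its size exceeds $2r/3$. The size is then at most $2r/3+2\le4r/3$, and the claim is proved.

By Lemma 3, $|Z|\le2^{-r/10}|X|$. Each dual step is therefore assigned at most $2^{h-r/10}|X|$ matchings, which gives the bound. ■

When cuts are not used, the same program yields a quantitative statement. For $S\subseteq X$, let $z^{LD+}_\sigma(S)$ be the value of (2) with $\alpha=c$, $\beta=0$, the rows of (5) as premises, and $\rho=\sigma\|\cdot\|_2^2$. The next result shows that $2^{r/2}$ leaves reduce the gap at the root by a factor of less than four.

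**Proposition 3** *Let $\sigma\ge1/2$. Then $z_\sigma^{LD+}(X)\le r/(4\sigma)$. If $X$ is covered by at most $2^{r/2}$ of its subsets, then one of them, $S$, has $z_\sigma^{LD+}(S)>r/(16\sigma)$.*

**Proof.** Take $\lambda=0$. By (6),

$$cy-\sigma\|u\|_2^2\le-xu-\sigma\|u\|_2^2\le\frac{\|x\|_2^2}{4\sigma}=\frac r{4\sigma}.$$

For a fixed $x\in X$, at most $2^r64^{r/2}=16^r$ matchings $x'$ have $|x\setminus x'|\le r/2$. This follows by choosing the vertices on one side that change partner, and then their new partners. Since $23.5>16\sqrt2$, Lemma 3 shows that some set $S$ of the cover has more than $16^r$ elements. It therefore contains matchings $x,x'$ with $d:=|x\setminus x'|>r/2$.

Put $\tau=1/(4\sigma)\le1/2$. Let $y$ equal $\tau/2$ on the $2d$ vertices covered by $x\setminus x'$, and zero elsewhere. Let $u=\tau(x'-x)$. Then $u_e\le1-x_e-a_ey$ for every $e$. This holds with equality for $e\in x$, and follows from $\tau\le1-\tau$ for $e\notin x$.

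So $(x,y,u)$ is a point of the subproblem, and by symmetry so is $(x',y,-u)$. Averaging their objective values cancels $\lambda$, and gives

$$z_\sigma^{LD+}(S)\ge\tau d-2\sigma\tau^2d=\frac d{8\sigma}>\frac r{16\sigma}.\qquad■$$

Finally we specialize to linear programming (LP) bounds. A *branch-and-cut proof* is a rooted tree of LP relaxations, starting from that of the given formulation. At each inner node one chooses a split disjunction $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$, with arbitrary integer coefficients. One then either branches on it or adds a *split cut* [8], that is, a linear inequality valid for the current relaxation intersected with each side. At each leaf the LP is infeasible or has value at most $z^{IP}$. Split cuts include Gomory mixed integer cuts, mixed integer rounding cuts and lift-and-project cuts from a single binary variable.

**Corollary 1** *A branch-and-cut proof with $L$ leaves and $C$ split cuts satisfies $L+2C\ge2^n$ for program (4), and $L+2C\ge2^{n/640}$ for program (5).*

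**Proof.** We convert the proof into a derivation in which every penalty is zero. After substituting for the auxiliary variables, each linear inequality has the form $\alpha y\le\beta(x)$.

Consider a leaf, or one side of the disjunction used for a cut. Let $S$ be the set of $x\in X$ satisfying the branching constraints and, in the second case, that side. If $S$ is empty, no step is needed. Otherwise the LP in question is feasible, because it contains the point with $y=0$ for each $x\in S$.

By Farkas' lemma, the cut, or the inequality $cy\le0$ at a leaf, is implied by a nonnegative combination of the constraints of that LP. Let $\lambda\ge0$ be the weights on the rows and the earlier cuts, and take these as premises. The other constraints hold for all $x\in S$ and $y\in Y$. Hence, throughout the subproblem in (2),

$$\alpha y-\beta(x)\le\sum_i\lambda_i(\alpha_iy-\beta_i(x))\le-\lambda u.$$

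This is a dual step with $\rho=0$. Free steps combine the two sides of each cut and, at the end, the leaves. The cost is at most $L+2C$, and Theorems 1 and 2 apply with $h=0$. ■

## 3 Comparison with Previous Lower Bounds

The closest result on augmented Lagrangian duals is the example in [16], a mixed integer program on which the quadratic penalty leaves a gap for every finite $\sigma$. It shows that one dual at the root is not enough. The obvious way to amplify such an example is to take a product of copies. That cannot give more than a linear bound in our model, since one may derive a cut for each copy and add up the cuts. Program (4) prevents this by ensuring that a step which combines many tight rows serves only one binary vector.

For trees without cuts, exponential bounds with general split disjunctions are known. Dadush and Tiwari [10] proved a bound of $2^n/n$ for a polytope with $2^n$ inequalities, and transferred it to a compact mixed integer formulation. Dey, Dubey and Molinaro [13] sharpened the first of these results and treated further families. Corollary 1 allows cuts as well, and these may be reused, so the proof need not have the structure of a tree.

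For proofs with cuts, Chvátal, Cook and Hartmann [6] obtained exponential bounds for formulations with exponentially many constraints. For compact formulations, Pudlák [26] and Dash [11, 12] used interpolation, with [12] covering split cuts. Gläser and Pfetsch [18] applied interpolation to general branching. These arguments give bounds of the form $2^{n^\delta}$ with $\delta<1$, whereas Corollary 1 gives $2^n$ at polynomial size and $2^{\Omega(n)}$ at linear size.

The interpolation bounds are stronger in a different respect: they concern infeasibility of pure binary systems, and our results do not imply them. Our setting is that of Cook, Kannan and Schrijver [8] and Cornuéjols and Li [9], where an inequality involving continuous variables must be derived exactly. The latter paper shows that $n$ rounds of split cuts may be needed with $n$ binary variables. Corollary 1 with $L=1$ shows that $2^{n-1}$ individual cuts may be needed, even for a compact formulation.

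Several ingredients of our proofs are borrowed.

- The link between exactness and the behavior of the penalty and the value function at the origin is classical [1, 27]. Lemma 1 is a version of it for many binary vectors at once.
- Assigning each object to the first step at which it becomes complicated, and then counting, follows Schnorr [28] and Jerrum and Snir [21] for monotone circuits, and Haken [20] for resolution. The use of vertex sets respected by a matching comes from the bound for the permanent in [21].
- Graphs of polynomials of low degree are a standard family of sets with small intersections [25], and have been used against dynamic programs [22].
- Expanders have been used to obtain strongly exponential bounds for monotone arithmetic circuits, for example in [5].

What we add is the reduction that makes this counting apply to arbitrary cuts, branching and smooth penalties, together with the two programs.

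## 4 Conclusions and Future Work

For penalties with zero slope at the origin, the finite penalty result of [3] has no extension to mixed binary programs that beats enumeration in the worst case, within the operations of Definition 1. Theorem 2 also limits the benefit of mixing smooth and nonsmooth terms. Under Assumption 1, a derivation of subexponential cost for (5) requires $h=\Omega(n)$, so some subproblem must keep or sharply penalize linearly many premises.

Reformulation can escape these bounds. In (5), multiply row $e$ by $x_e$ and the degree equation at $v$ by $y_v$, in the manner of [29]. This gives

$$\sum_vy_v=\sum_{e=vv'}x_e(y_v+y_{v'})\le0,$$

so $O(n)$ product variables replace exponentially many split cuts. Redundant product constraints are used to strengthen Lagrangian duals in [7], and it would be useful to know how many are needed in general. A second question is whether the bounds of Corollary 1 hold, on suitable programs of linear size, when split cuts need only close a fixed fraction of the gap. Our argument uses exact tightness and does not answer it.

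## Appendix

**Proof of Lemma 1.** We may assume that $S_0$ is nonempty. Take variables $y^x\in\mathbf R^k$ and $u^x\in\mathbf R^I$ for each $x\in S_0$, with $u^x$ vanishing on $H$. Consider the problem

$$\begin{aligned}\text{maximize}\quad&\sum_{x\in S_0}\Big(\alpha y^x-\sum_{i\notin H}\kappa_i|u^x_i|\Big)\\ \text{subject to}\quad&\sum_{x\in S_0}u^x=0,\\&u_i^x+\alpha_iy^x\le0\quad\text{whenever }\beta_i(x)=0.\end{aligned}\tag{8}$$

We claim that its value is zero. The origin is feasible, so suppose that some feasible point has value $\delta>0$.

For all sufficiently small $t>0$, each $(x,ty^x,tu^x)$ is a point of the subproblem in (2). Indeed, $0$ is interior to $Y$. The constraint $tu^x_i\le\beta_i(x)-t\alpha_iy^x$ follows from (8) if $\beta_i(x)=0$, and holds for small $t$ if $\beta_i(x)>0$. By (3) and the finiteness of $S_0$, we can choose such a $t$ with

$$\sum_{x\in S_0}\rho(tu^x)\le t\sum_{x\in S_0}\sum_{i\notin H}\kappa_i|u_i^x|+\frac{t\delta}2.$$

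Now average the objective of (2) over these points. The terms in $\lambda$ cancel, and $\beta$ vanishes on $S_0$. So for every $\lambda$ the supremum is at least $t\delta/(2|S_0|)$. This contradicts $z^{LD+}\le0$, whether or not the infimum in (2) is attained, and proves the claim.

Problem (8) maximizes a polyhedral concave function subject to linear constraints, so it has Lagrange multipliers. That is, there are $\bar\lambda\in\mathbf R^I$ and $\mu(x)\in\mathbf R_+^I$, with $\mu_i(x)=0$ whenever $\beta_i(x)>0$, such that

$$\sum_{x\in S_0}\Big[\Big(\alpha-\sum_{i\in I}\mu_i(x)\alpha_i\Big)y^x+\sum_{i\notin H}\Big(\big(\bar\lambda_i-\mu_i(x)\big)u_i^x-\kappa_i|u_i^x|\Big)\Big]\le0$$

for all values of the variables. Part 2 holds by construction. Varying $y^x$ gives part 1. Varying $u^x_i$ gives $|\bar\lambda_i-\mu_i(x)|\le\kappa_i$ for $i\notin H$, and hence part 3. ■

**Proof of Lemma 3.** Let $B$ be the biadjacency matrix of $\Gamma$. The matrix $B/64$ is doubly stochastic, so part 2 of Proposition 2 gives

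$$|X|\ge64^r\,\frac{r!}{r^r}\ge64^r\exp(-r)\ge23.5^r.$$

Suppose that some perfect matching respects $U$. Then $U$ has the same number $\theta r$ of vertices on each side, with $1/3<\theta\le2/3$. The incidence vector of either part is $\theta\mathbf 1$ plus a vector orthogonal to $\mathbf 1$ of squared length $\theta(1-\theta)r$. By the singular value bound, the number of edges inside $U$ is at most

$$64\theta^2r+16\theta(1-\theta)r.$$

The same bound, with $1-\theta$ in place of $\theta$, holds for $V\setminus U$. Since $\theta(1-\theta)\ge2/9$, the number of edges that do not cross between $U$ and its complement is at most

$$\big(64-96\,\theta(1-\theta)\big)r\le\frac{128}3r.$$

Let $d_1,\dots,d_r\ge1$ be the degrees, on one side, of the subgraph formed by these edges. Apply part 3 of Proposition 2, and then the inequality of arithmetic and geometric means twice. The number of perfect matchings of the subgraph is at most

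$$\prod_v(d_v!)^{1/d_v}\le\prod_v\frac{d_v+1}2\le\Big(\frac{131}6\Big)^r.$$

These are exactly the perfect matchings that respect $U$. Their proportion in $X$ is at most $(131/141)^r$, and $131/141<0.93<2^{-1/10}$. ■
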